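# A Short Proof of the Equality of Gromov-Monge and Gromov-Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gromov-Wasserstein (GW) distance between two measure networks is an infimum over couplings, and the Gromov-Monge (GM) distance is the same infimum over measure-preserving maps. Mémoli and Needham proved that the two agree for non-atomic measure networks with $p$-integrable network functions. This note gives a short proof which uses only basic measure theory. We transport the source measure onto the coupling itself, one cell of a partition at a time, and apply the triangle inequality. The target network is never approximated and may be arbitrary. For metric measure spaces, the argument needs no moment condition and includes $p=\infty$.

## 1 Introduction

Gromov-Wasserstein distance compares probability spaces $(X,\mu_X)$ and $(Y,\mu_Y)$ which carry functions of two variables $\omega_X$ and $\omega_Y$, such as metrics or graph kernels. It is the infimum of
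$$
\left(\iint_{(X\times Y)^2}|\omega_X(x,x')-\omega_Y(y,y')|^p\,\pi(dx\times dy)\,\pi(dx'\times dy')\right)^{1/p}
$$
over couplings $\pi$ of $\mu_X$ and $\mu_Y$. Allowing only the couplings induced by maps $X\to Y$ gives Gromov-Monge distance. The main theorem of Mémoli and Needham [10, Theorem 2] says that this restriction leaves the infimum unchanged when $p<\infty$, both measures are non-atomic, and both functions are $p$-integrable.

Earlier proofs construct a map whose induced coupling is close to $\pi$, and then show that close couplings have close costs. We instead write $\pi$ *exactly* as the law of a pair of maps $(\sigma,\phi)$ on $(X,\mu_X)$, where $\sigma$ is close to the identity. The pairs $(\sigma,\phi)$ and $(\mathrm{id}_X,\phi)$ have the same second component, so $\omega_Y$ drops out when their costs are compared. The contributions of this note are:

- A self-contained proof of the Mémoli-Needham theorem, with hypotheses on the source only (Theorem 1). It uses no isomorphism theorem, optimal coupling, or topology on the set of couplings.
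- The same equality for metric measure spaces, for all $p\in[1,\infty]$ and without integrability assumptions (Theorem 2).
- An example showing that integrability cannot be dropped for general measure networks (Example 3.6).

Section 2 fixes notation and describes the earlier proofs. Section 3 proves the results.

## 2 Measure Networks and Their Distances

This section recalls the setting of [10].

### 2.1 Measure Networks

**Definition 2.1.** A **measure network** $\mathcal X=(X,\omega_X,\mu_X)$ consists of a Polish space $X$, a Borel function $\omega_X:X\times X\to\mathbb R$ and a Borel probability measure $\mu_X$. It is a **metric measure space (mm-space)** if $\omega_X$ is a metric $d_X$ which induces the topology. A measure is **non-atomic** if every singleton is null.

Measures in [10] are also required to have full support, which we will not need.

For $T:X\to Z$ and $f:Z\times Z\to\mathbb R$, the **pullback** of $f$ is $T^*f(x,x'):=f(T(x),T(x'))$. Suppose that $T$ and $f$ are Borel and that $T_\#\mu=\nu$. Then $(T\times T)_\#(\mu\otimes\mu)=\nu\otimes\nu$, since the two sides agree on rectangles. Hence
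$$
\|T^*f\|_{L^p(\mu\otimes\mu)}=\|f\|_{L^p(\nu\otimes\nu)}\qquad\text{for all }p\in[1,\infty]. \tag{1}
$$
Norms may be infinite throughout. We abbreviate $\|\cdot\|_{L^p(\mu_X\otimes\mu_X)}$ to $\|\cdot\|_p$.

### 2.2 Distortions and Distances

**Definition 2.2.** Let $\mathcal X,\mathcal Y$ be measure networks and let $p\in[1,\infty)$. A **coupling** is a Borel probability measure $\pi$ on $X\times Y$ with marginals $\mu_X$ and $\mu_Y$. A Borel map $\phi:X\to Y$ is **measure-preserving** if $\phi_\#\mu_X=\mu_Y$. Their **distortions** are
$$
\mathrm{dis}_p(\pi):=\|\omega_X-\omega_Y\|_{L^p(\pi\otimes\pi)},\qquad \mathrm{dis}_p(\phi):=\|\omega_X-\phi^*\omega_Y\|_p,
$$
the first being the quantity displayed in the introduction. With the convention $\inf\emptyset=\infty$, set
$$
\mathrm{GW}_p(\mathcal X,\mathcal Y):=\inf_\pi\mathrm{dis}_p(\pi),\qquad \mathrm{GM}_p(\mathcal X,\mathcal Y):=\inf_\phi\mathrm{dis}_p(\phi).
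$$

For mm-spaces we use the same formulas when $p=\infty$. By continuity of the metrics, $\mathrm{dis}_\infty(\pi)$ is then the supremum over pairs of points in the support of $\pi$, as in [10].

**Remark 2.3.** A measure-preserving map $\phi$ induces the coupling $(\mathrm{id}_X,\phi)_\#\mu_X$, which has the same distortion by (1). Thus $\mathrm{GW}_p\le\mathrm{GM}_p$.

### 2.3 Related Work

The proof in [10] moves both networks to the unit square by the isomorphism theorem for measure spaces. It then approximates an optimal coupling weakly by maps, using a theorem of Brenier and Gangbo [4]. Finally, it passes to the limit by extending a continuity lemma of Chowdhury and Mémoli [6] to unbounded functions. Hur, Guo and Liang [7] take a similar route for $p=2$ and bounded functions.

The simplest earlier argument known to us comes from graph limit theory. The analogous equality for the cut distance is due to Borgs, Chayes, Lovász, Sós and Vesztergombi [3, Lemma 3.5]. Janson gives a detailed treatment and notes that the target may have atoms [8, Theorem 6.9 and Remark 6.11]. Borgs, Chayes, Cohn and Ganguly record the $L^p$ version for symmetric nonnegative kernels [2, Lemma A.1]. In this approach, one passes to the unit interval and approximates both kernels by step functions, on partitions $\{A_i\}$ and $\{B_j\}$. One checks that the cost then depends only on the matrix $\pi(A_i\times B_j)$, and subdivides the cells to build a map with that matrix. We borrow the use of step functions from this work.

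Cutting a coupling into columns $A_i\times Y$ is the usual way to prove that maps are dense among couplings; see [12, Theorem 1.32] and [1]. There, each $A_i$ is transported to the second marginal of its column. Lemma 3.3 below transports it to the column itself. That lemma is also a variant of a known fact: on a standard non-atomic probability space, two random variables with the same law nearly agree after a measure-preserving change of variables [5, Lemma 5.23]. We claim no novelty for these tools, only for the proof assembled from them.

## 3 Equality of Gromov-Monge and Gromov-Wasserstein Distances

### 3.1 Non-Atomic Measure Networks

**Theorem 1.** *Let $p\in[1,\infty)$, and let $\mathcal X$ be a measure network with $\mu_X$ non-atomic and $\|\omega_X\|_p<\infty$. Then, for every measure network $\mathcal Y$,*
$$
\mathrm{GM}_p(\mathcal X,\mathcal Y)=\mathrm{GW}_p(\mathcal X,\mathcal Y).
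$$

The Mémoli-Needham theorem is the case in which $\mathcal Y$ satisfies the same hypotheses as $\mathcal X$.

We use three lemmas. The first two are textbook facts (see, e.g., [9] and [8, Remark 4.6]), and we include their standard proofs to show that nothing deeper is involved. A reader who knows them needs only Lemma 3.3 and the computation after it.

**Lemma 3.1.** *Let $\mu$ and $\nu$ be finite Borel measures of equal mass on nonempty Polish spaces $X$ and $Z$. If $\mu$ is non-atomic, then $T_\#\mu=\nu$ for some Borel map $T:X\to Z$.*

*Proof.* The case of mass zero is trivial, so normalize the mass to one. It suffices to push $\mu$ to Lebesgue measure $\lambda$ on $[0,1)$, and $\lambda$ to $\nu$.

Let $U_1,U_2,\dots$ be a base for the topology of $X$. The Borel function $e:=\sum_n3^{-n}\mathbf 1_{U_n}$ is injective, so its distribution function $F(t):=\mu(e\le t)$ is continuous. Therefore $F\circ e$ is uniformly distributed. After a change on a null set, it takes values in $[0,1)$.

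For the second step we use Skorokhod's construction. Fix a complete compatible metric on $Z$. By separability, there are successively finer countable Borel partitions $\mathcal P_n$ of $Z$ into nonempty cells of diameter at most $1/n$. Partition $[0,1)$ in the same nested pattern into intervals $I_B=[a_B,b_B)$ of length $\nu(B)$, laying the intervals of the subcells of $B$ end to end in $I_B$. Choose a point $z_B$ in each cell $B$. Define $g_n:[0,1)\to Z$ and $q_n:Z\to Z$ by setting $g_n=z_B$ on $I_B$ and $q_n=z_B$ on $B$, for $B\in\mathcal P_n$. Then $(g_n)_\#\lambda=(q_n)_\#\nu$. The maps $q_n$ converge to the identity, and the $g_n$ are uniformly Cauchy, with a Borel limit $g$. Dominated convergence gives $\int f\circ g\,d\lambda=\int f\,d\nu$ for every bounded continuous $f$, so $g_\#\lambda=\nu$. ∎

Call $w:X\times X\to\mathbb R$ a **step function** if there is a finite Borel partition $\{A_i\}$ of $X$ such that $w$ is constant on every $A_i\times A_j$.

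**Lemma 3.2.** *For $p\in[1,\infty)$, step functions are dense in $L^p(\mu_X\otimes\mu_X)$.*

*Proof.* Passing to common refinements shows that the step functions form the linear span of the indicators of Borel rectangles. The sets whose indicators lie in the closure of this span form a Dynkin system containing the rectangles, so they include all Borel subsets of $X\times X$. The closure thus contains the simple functions, which are dense. ∎

**Lemma 3.3.** *Let $\mu_X$ be non-atomic, let $\pi$ be a coupling of $\mu_X$ and $\mu_Y$, and let $\{A_i\}$ be a finite or countable Borel partition of $X$. Then there are measure-preserving maps $\sigma:X\to X$ and $\phi:X\to Y$ such that*
$$
(\sigma,\phi)_\#\mu_X=\pi\qquad\text{and}\qquad\sigma(x)\in A_i\ \text{ for each $i$ and almost every }x\in A_i.
$$

*Proof.* Regard the restrictions $\mu_X|_{A_i}$ and $\pi|_{A_i\times Y}$ as measures on $X$ and $X\times Y$. They have equal mass, so Lemma 3.1 gives a map $T_i:X\to X\times Y$ pushing the first to the second. In particular, $T_i(x)\in A_i\times Y$ for almost every $x\in A_i$. Set $(\sigma,\phi):=T_i$ on $A_i$. Summing over $i$ gives $(\sigma,\phi)_\#\mu_X=\pi$, and taking marginals shows that $\sigma$ and $\phi$ are measure-preserving. ∎

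*Proof of Theorem 1.* Let $\pi$ be any coupling and let $w$ be any step function on $X\times X$. Apply Lemma 3.3 to $\pi$ and the partition of $w$. Then $\sigma^*w=w$ almost everywhere, so
$$
\omega_X-\phi^*\omega_Y=(\omega_X-w)+\sigma^*(w-\omega_X)+(\sigma^*\omega_X-\phi^*\omega_Y)
$$
almost everywhere. By (1) applied to $\sigma$, the second term on the right has the same norm as the first. By (1) applied to $(\sigma,\phi)$, the third has norm $\mathrm{dis}_p(\pi)$. The triangle inequality gives
$$
\mathrm{GM}_p(\mathcal X,\mathcal Y)\le\mathrm{dis}_p(\phi)\le2\|\omega_X-w\|_p+\mathrm{dis}_p(\pi).
$$
Taking the infimum over $w$, by Lemma 3.2, and then over $\pi$ yields $\mathrm{GM}_p(\mathcal X,\mathcal Y)\le\mathrm{GW}_p(\mathcal X,\mathcal Y)$. Remark 2.3 gives the reverse inequality. ∎

**Remark 3.4.** Of the graph limit argument in Section 2.3, this proof keeps one step function approximation. It removes the identification of the spaces with an interval, the approximation of $\omega_Y$, the partition of $Y$, the matrix computation and the subdivision of cells according to that matrix. The longer argument does produce bijections when both measures are non-atomic, but GM distance does not ask for them.

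### 3.2 Metric Measure Spaces

When the network function is a metric, cells of small diameter take the place of Lemma 3.2.

**Theorem 2.** *Let $\mathcal X$ and $\mathcal Y$ be mm-spaces with $\mu_X$ non-atomic. Then $\mathrm{GM}_p(\mathcal X,\mathcal Y)=\mathrm{GW}_p(\mathcal X,\mathcal Y)$ for every $p\in[1,\infty]$.*

*Proof.* Fix a coupling $\pi$ and $\epsilon>0$. Apply Lemma 3.3 to a countable Borel partition of $X$ into sets of diameter at most $\epsilon$. Then $d_X(x,\sigma(x))\le\epsilon$ for almost every $x$, so $|d_X-\sigma^*d_X|\le2\epsilon$ almost everywhere. By (1),
$$
\mathrm{dis}_p(\phi)\le\|d_X-\sigma^*d_X\|_p+\|\sigma^*d_X-\phi^*d_Y\|_p\le2\epsilon+\mathrm{dis}_p(\pi).
$$
Since $\epsilon$ and $\pi$ were arbitrary, Remark 2.3 completes the proof. ∎

**Remark 3.5.** If both measures live on the same Polish metric space $(X,d)$, the maps above satisfy $d(x,\phi(x))\le\epsilon+d(\sigma(x),\phi(x))$ almost everywhere. Hence $\|d(\cdot,\phi(\cdot))\|_{L^p(\mu_X)}\le\epsilon+\|d\|_{L^p(\pi)}$, and the classical Monge and Wasserstein $p$-distances agree when the source is non-atomic. This is the only case of Pratelli's theorem [11] needed for the embedding version of the equality in [10, Theorem 4].

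### 3.3 The Role of Integrability

Theorem 2 might suggest that the hypothesis $\|\omega_X\|_p<\infty$ in Theorem 1 is unnecessary. The following example shows that it cannot be omitted, even when both measures are non-atomic.

**Example 3.6.** Let $X=(0,1)$ and $Y=(0,1)^2$, with Lebesgue measures $\lambda$ and $\lambda^2$, and let $\rho:Y\to X$ be the first projection. Define
$$
\omega_X(x,x'):=\frac{x}{|x-x'|}\quad(x\ne x'),\qquad\omega_X(x,x):=0,\qquad\omega_Y:=\rho^*\omega_X.
$$
The coupling $(\rho,\mathrm{id}_Y)_\#\lambda^2$ has zero distortion, so $\mathrm{GW}_p(\mathcal X,\mathcal Y)=0$ for all $p\in[1,\infty)$. We claim that $\mathrm{GM}_p(\mathcal X,\mathcal Y)=\infty$.

Let $\phi=(s,h):X\to Y$ be measure-preserving. Then $s$ preserves $\lambda$, and $\phi^*\omega_Y=s^*\omega_X$. If $s(x)=x$, then $\phi(x)$ lies on the graph of $h$, which is $\lambda^2$-null. Thus $s(x)\ne x$ for almost every $x$.

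Fix such an $x$, and put $f:=\omega_X(x,\cdot)$ and $g:=\omega_X(s(x),s(\cdot))$. For all large $t$, we have $\lambda(f>t)=2x/t$ and $\lambda(g>t)=2s(x)/t$. Therefore
$$
\int|f-g|\,d\lambda=\int_0^\infty\lambda\big(\{f>t\}\,\triangle\,\{g>t\}\big)\,dt\ge\int_0^\infty\big|\lambda(f>t)-\lambda(g>t)\big|\,dt=\infty.
$$
Integrating over $x$ gives $\mathrm{dis}_p(\phi)\ge\mathrm{dis}_1(\phi)=\infty$, which proves the claim.
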